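# Directed Cycles and the Limits of Factorization in Logical Credal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the structure of a Logical Credal Network is a chain graph, the positive distributions that obey its Markov condition are given by one factorization with freely chosen factors. We show that a single additional edge can rule out every such description, both under the original local Markov condition and under the global condition proposed by Cozman. Every real algebraic set defined over the rationals occurs locally, up to free parameters, as the set of positive Markov distributions of a structure that is one edge away from a chain graph. A weaker form of this result holds for structures of degree at most eight; for some of these, not even countably many rational formulas generate exactly the positive Markov distributions.

## 1. Introduction

A Logical Credal Network (LCN), as defined by Qian et al. [10], is a list of probability bounds on logical formulas. The formulas induce a graph, and a Markov condition turns that graph into independence relations. Cozman [3] isolated the relevant graph, the *structure* of the LCN. He proved that if it is a chain graph, then a positive distribution obeys the Markov condition exactly when it has the usual chain graph factorization. One may thus fill in local tables at will, multiply, and normalize. Every choice gives a Markov distribution, and every positive Markov distribution is obtained.

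The language, however, was designed to admit directed cycles. To handle them, Cozman proposed two further semantics, both based on a global Markov condition. He obtained a factorization over "super-nodes" formed by contracting cycles, and left open whether the super-nodes decompose into factors dictated by the graph.

We show that, under each of the three semantics, no exact factorization with freely chosen factors exists for all structures. The obstacle is that the positive Markov distributions can locally reproduce the solutions of any system of polynomial equations with rational coefficients. This happens with binary variables, without hidden variables, and in structures that become chain graphs when one edge is deleted. We derive doubly exponential lower bounds on the number of formulas needed to describe these distributions and on the algebraic degree of their probabilities. We also show that factorization still fails at bounded degree.

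## 2. Graphs, Markov Conditions, and LCNs

We follow the terminology of [3]. Nodes are propositions, identified with random variables taking values $0$ and $1$. Edges are directed ($X\to Y$) or undirected ($X\sim Y$). A *path* follows undirected edges, or directed edges in their direction. A cycle is *directed* if it contains a directed edge, and a *chain graph* has no directed cycles. The *degree* of a graph is the largest number of edges at a node.

The *boundary* $\mathrm{bd}(X)$ consists of the parents and the neighbors of $X$. A set is *ancestral* if it contains the boundary of each of its members. *Chain components* are the connected components formed by the undirected edges. To build the *moral graph* of an ancestral set, take the subgraph it induces, join any two nodes with children in a common chain component, and drop all directions.

An LCN has two sets, $\mathcal T_U$ and $\mathcal T_D$, of constraints $\alpha\le\mathbb P(\phi\mid\varphi)\le\beta$. Each constraint creates directed edges from the propositions in $\varphi$ to those in $\phi$. A constraint in $\mathcal T_U$ also creates undirected edges among the propositions in $\phi$. The result is the *mixed-structure*. Replacing opposite pairs of directed edges by undirected edges gives the *structure*.

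Our graphs have at most one edge between any two nodes. Such a graph is both the structure and the mixed-structure of an LCN with vacuous constraints: use $0\le\mathbb P(Y\mid X)\le1$ for $X\to Y$, and put $0\le\mathbb P(X\wedge Y)\le 1$ in $\mathcal T_U$ for $X\sim Y$. The three semantics in [3] then reduce to two conditions.

**Definition 1 (LMC(LCN)).** Given $\mathrm{bd}(X)$, each node $X$ is independent of the set of nodes outside $\{X\}\cup\mathrm{bd}(X)$ that cannot be reached from $X$ by a path whose intermediate nodes avoid $\mathrm{bd}(X)$.

**Definition 2 (GMC(C)).** For disjoint sets of nodes $\mathcal N_1,\mathcal N_2,\mathcal N_3$, we have $\mathcal N_1\perp\mathcal N_3\mid\mathcal N_2$ whenever $\mathcal N_2$ separates $\mathcal N_1$ from $\mathcal N_3$ in the moral graph of the smallest ancestral set containing all three.

We write $\mathrm{Loc}(\mathcal G)$ and $\mathrm{Glob}(\mathcal G)$ for the sets of positive distributions that satisfy these respective conditions for a graph $\mathcal G$. A distribution is regarded as a vector of probabilities.

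A distribution *factorizes over* an undirected graph if it is a product of functions of complete sets of nodes. We use the Hammersley–Clifford theorem [7]: for a positive distribution, factorization is equivalent to independence of each nonadjacent pair given all other nodes, and it implies every independence given by separation. Applying this to each ancestral set, we see that

$(\ast)$ a positive distribution is in $\mathrm{Glob}(\mathcal G)$ iff its marginal on every ancestral set factorizes over the moral graph of that set.

Characterizations of this kind go back to Spirtes [11] and Koster [6]; see also Forré and Mooij [5, Corollary 3.6.9].

## 3. Factorization and Universality

Property $(\ast)$ asks for several factorizations at once, so it imposes equations on the factors. For a chain graph, normalizing within each chain component solves all of them. We ask how complicated these equations can be in general.

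**Definition 3.** A *rational family* is the image of an open subset of some $\mathbb R^d$ under a map given by quotients of real polynomials. An *analytic family* is the image of a connected open subset of some $\mathbb R^d$ under a real analytic map.

Any expression built from freely chosen positive tables by products, normalizations and sums over hidden variables defines a rational family, whatever the scopes of the tables. For a chain graph, Cozman's theorem shows that $\mathrm{Loc}(\mathcal G)=\mathrm{Glob}(\mathcal G)$ is one rational family and also one analytic family.

An *algebraic set* is the set of real solutions of finitely many polynomial equations with rational coefficients. A map is *regular* if its coordinates are quotients of polynomials with rational coefficients, with denominators that do not vanish on its domain. An *isomorphism* is a regular bijection with a regular inverse. "Open" always refers to the relative Euclidean topology.

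By naming intermediate results, we can turn any algebraic set into an isomorphic one defined by equations of the forms $x=1$, $x+y=z$ and $xy=z$. We say it has *size* $\ell$ if $\ell$ such equations in $\ell$ variables suffice.

**Definition 4.** A set *encodes* $V$ if one of its open subsets is isomorphic to an open subset of $V\times\mathbb R^d$, for some $d$, that projects onto $V$.

For instance, a set that encodes the curve $y^2=x^3$ has a point near which it is a cusp times a Euclidean space.

**Theorem 1.** *There are a constant $c$ and graphs $\mathcal G_n,\mathcal H_n$ on $3n+25$ nodes such that $\mathrm{Glob}(\mathcal G_n)$ and $\mathrm{Loc}(\mathcal H_n)$ encode every algebraic set of size $\ell$ with $c\ell\le2^n$. Each graph becomes a chain graph when a suitable edge is deleted. The graph $\mathcal G_n$ is directed and has exactly one directed cycle, of length $18$.*

These graphs have large boundaries. A weaker conclusion, still enough to exclude factorization, holds for sparse graphs.

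**Theorem 2.** *For every algebraic set $V$ there are graphs $\mathcal G,\mathcal H$ of degree at most $8$ such that $\mathrm{Glob}(\mathcal G)$ and $\mathrm{Loc}(\mathcal H)$ each have an open subset with a regular map onto $V$. Each graph becomes a chain graph when a suitable edge is deleted.*

Universality results of this kind originate in Mnëv's work on point configurations [9]. Definition 4 is modeled on the version of his theorem given by Lee and Vakil [8], and the idea of doing arithmetic with projective configurations is von Staudt's.

Within the study of independence, Boege [1] encoded polynomial systems in arbitrary lists of Gaussian independence and dependence statements, and showed that all real algebraic numbers are needed to satisfy such lists. Clarke et al. [2] found arbitrary matroids in varieties that arise from discrete independence models with hidden variables. Drton [4] exhibited singular discrete models under alternative Markov conditions for chain graphs. He also discusses the classical fact that, for binary $C$, the relations $A\perp B$ and $A\perp B\mid C$ together define a union of two models; we use the same phenomenon as a switch. To our knowledge, universality was not previously known for the positive, fully observed distributions defined by the Markov condition of a single graph.

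## 4. Rings

We first reduce both Markov conditions to a condition on traces. All matrices are $2\times2$, with rows and columns indexed by $0,1$. A matrix is *positive* if its entries are, and *normalized* if its top-left entry is $1$.

Take propositions $A$ and $B$ and a set $W$ of further propositions, the *controls*. All of these are *inputs*. A *ring* is a list $I_1,\dots,I_m$ of sets of inputs in which $\{A\}$ and $\{B\}$ appear once each, and the other sets are subsets of $W$ with union $W$. With a ring we associate a cycle of $3m$ new propositions,
$$X_1,\;X_1',\;X_1'',\;X_2,\;\dots,\;X_m,\;X_m',\;X_m'',\;X_{m+1}=X_1 .$$
A *kernel* is a conditional distribution of these propositions of the form
$$K(x\mid a,b,w)=\frac1{Z(a,b,w)}\prod_{i=1}^m\Phi_i[x_i,x_i']\;C_i[x_i',x_i'']\;C_i'[x_i'',x_{i+1}].\tag{1}$$
All matrices here are positive, $\Phi_i$ depends on the values of $I_i$, and $C_i,C_i'$ are constant. In terms of the *transfer matrices* $\Psi_i=\Phi_iC_iC_i'$, we have $Z=\operatorname{tr}(\Psi_1\cdots\Psi_m)$. Define
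$$\kappa(w)=\frac{Z(0,0,w)\,Z(1,1,w)}{Z(0,1,w)\,Z(1,0,w)}.$$

Any positive matrices $\Psi_i$, depending on the values of $I_i$, are the transfer matrices of some kernel with invertible $C_i,C_i'$. Indeed, take $C_i=C_i'$ positive and so close to the identity that $\Phi_i=\Psi_iC_i^{-2}$ is positive.

Each kernel has a unique *normal form*, in which $\Phi_i$ is normalized, the first column of $C_i$ consists of ones, and so do the first row and column of $C_i'$. To obtain it, write the $(x,y)$ entry of each matrix as $\lambda p^xq^y\theta^{xy}$, discard $\lambda$, and move the unwanted factors $p^x$ and $q^y$ to the adjacent matrices. This leaves one parameter for each node and each edge of the cycle, given the inputs. These parameters are determined by the values of $K$ at configurations with at most two ones, through products and quotients. Hence the normal form is a regular function of $K$.

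Passing to the normal form replaces $\Psi_i$ by $\lambda_iD_i\Psi_iD_{i+1}^{-1}$, where the $D_i$ are constant diagonal matrices with positive diagonals and $\lambda_i>0$ depends only on the values of $I_i$. We call such a change a *rescaling*. It does not affect $\kappa$. Let $\mathcal K$ be the set of kernels with constant $\kappa$, and $\mathcal K_1$ the set of those with $\kappa=1$ everywhere.

A ring yields two graphs.

- In $\mathcal G$, the cycle is directed in the order listed, each member of $I_i$ is a parent of $X_i'$, and each control is a parent of $A$ and of $B$.
- In $\mathcal H$, the cycle is undirected and each member of $I_i$ is joined to $X_i$ and $X_i'$. These edges point into the cycle, except that those at $B$ are undirected. There is one more edge, $A\sim B$.

Deleting an edge of the cycle from $\mathcal G$, or $A\sim B$ from $\mathcal H$, leaves a chain graph.

**Lemma 1.** *$\mathrm{Glob}(\mathcal G)$ is isomorphic to $\mathcal K_1\times\Omega$ and $\mathrm{Loc}(\mathcal H)$ is isomorphic to $\mathcal K\times\Omega'$, where $\Omega,\Omega'$ are nonempty open subsets of Euclidean spaces. In both cases the kernel is $\mathbb P(x\mid a,b,w)$.*

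*Proof.* The ancestral sets of $\mathcal G$ are the subsets of $W$, the sets obtained from $W$ by adding $A$ or $B$ or both, and the set of all nodes. In the moral graph of the last one, $A$ and $B$ are the only nonadjacent inputs. A complete set that meets the cycle lies in an edge of the cycle or in some $\{X_i,X_i'\}\cup I_i$. So $(\ast)$ says that the controls are mutually independent, that $A\perp B\mid W$, and that $\mathbb P=h(a,w)\,h'(b,w)\,ZK$ for a kernel $K$ and positive functions $h,h'$.

The marginal on the inputs is $hh'Z$, so $A\perp B\mid W$ means $\kappa=1$. Conversely, if $\kappa=1$ then $Z$ is a function of $(a,w)$ times a function of $(b,w)$. Thus $\mathrm{Glob}(\mathcal G)$ consists of all products $\mathbb P(w)\mathbb P(a\mid w)\mathbb P(b\mid w)K$ with positive factors, independent controls and $K\in\mathcal K_1$.

In $\mathcal H$, no directed edge leaves $B$ or a node of the cycle. Definition 1 therefore makes each of these nodes independent of everything else given its boundary. By the Hammersley–Clifford theorem, this amounts to factorization over the graph obtained by dropping directions and making $W\cup\{A\}$ complete:
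$$\mathbb P=h(a,w)\,k(a,b)\,ZK.\tag{2}$$
A control reaches every node except the other controls, so the conditions at controls say that they are mutually independent. Node $A$ has boundary $\{B\}$ and reaches the cycle but no control, so its condition is $A\perp W\mid B$.

Suppose all these conditions hold. The odds ratio of $A$ and $B$ given $w$ is then constant, so Expression (2) gives $K\in\mathcal K$. Moreover, $\mathbb P(a,b,w)/\mathbb P(0,b,w)$ does not depend on $w$. Taking $Z$ from the normal form, we get
$$\mathbb P(a,b\mid w)\propto k'(a,b)\,Z(0,b,w)\tag{3}$$
for a unique positive $k'$ with $k'(0,0)=1$.

Conversely, choose independent controls, any such $k'$, and any $K\in\mathcal K$. Expression (3) gives $A\perp W\mid B$, and Expression (2) holds because
$$\frac{Z(0,b,w)}{Z(a,b,w)}=\kappa^{-ab}\,\frac{Z(0,0,w)}{Z(a,0,w)}.$$
For both graphs, the correspondence just described is regular in both directions. ∎

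## 5. Incidences and Polynomial Equations

The *slope* of a row vector $(v_0,v_1)$ is $v_1/v_0$, and similarly for columns. Right multiplication by a matrix $N$ acts on slopes of rows by
$$N(z)=\frac{N[0,1]+zN[1,1]}{N[0,0]+zN[1,0]}.$$
The *range* of a positive $N$ is $N([0,\infty])$, the closed interval between the slopes of its rows. An invertible $N$ acts injectively and preserves the cross-ratio
$$\chi(z_1,z_2,z_3,z_4)=\frac{(z_3-z_2)(z_4-z_1)}{(z_2-z_1)(z_4-z_3)}.$$
Any three distinct points can be sent to any other three distinct points by an invertible matrix, unique up to a scalar.

Let $r$ range over $\{0,1\}^{n+1}$ and $s,t$ over $\{0,1\}^n$. Let $\mathcal I$ be a set of triples $(r,s,t)$, which we call *selected*. A *realization* of $\mathcal I$ consists of positive numbers $\alpha_s,\beta_t$ and invertible, positive, normalized matrices $N_r$ such that
$$N_r(\alpha_s)=\beta_t\iff(r,s,t)\in\mathcal I .$$

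**Lemma 2.** *There is a constant $c$ with the following property. If $V$ has size $\ell$ and $c\ell\le2^n$, there are a set $\mathcal I$, an open set $\mathcal R$ of its realizations, and an isomorphism from $\mathcal R$ to an open subset of some $V\times\mathbb R^d$, such that:*

1. *the first component $\pi$ of the isomorphism maps $\mathcal R$ onto $V$;*
2. *every $s$ and every $t$ occurs in a selected triple, and some triple is not selected;*
3. *$\mathcal R$ and $\pi$ are invariant when all $\alpha_s$ are multiplied by one positive constant, all $\beta_t$ by another, and the $N_r$ are adjusted accordingly.*

*Proof.* **A single relation.** For positive numbers, let $\Pi(x,y,z,z')$ mean
$$z=x(1+y),\qquad z'=\frac{xy}{1+x}.$$
Write $\ast$ for a variable used nowhere else, and $y'$ for a fresh variable. Then:

- $x=1$ is expressed by $\Pi(x,y',\ast,x)$ and $\Pi(x,x,y',\ast)$, which say $1+x=y'=x(1+x)$;
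- $z=xy$ is expressed by $\Pi(y,x,y',\ast)$ and $\Pi(x,y',\ast,z)$;
- $z=x+y$ is expressed by $y=xy'$ and $\Pi(x,y',z,\ast)$.

Every new variable is a positive regular function of the old ones.

Replace each real variable $v$ of $V$ by the positive pair $(x,x')=(1+v+v^2,\,1+v^2)$. Such pairs are characterized by $x'=1+(x-x')^2$, and $v=x-x'$. Rearrange each resulting equation to have nonnegative coefficients, add $1$ to both sides, and evaluate both sides into a common variable. This identifies $V$, up to isomorphism, with the positive solutions of $q$ relations $\Pi$ in $p$ variables, where $p,q=O(\ell)$. Choose $c$ so that $2^n\ge\max(4p,5q)$.

Five increasing points can be sent by an invertible matrix to
$$0,\quad1,\quad1+x,\quad1+x+xy,\quad\infty\tag{4}$$
for unique $x,y>0$. The quadruples in positions $1235$, $2345$, $1245$, $1345$ have cross-ratios $x$, $y$, $x(1+y)$, $xy/(1+x)$. So $\Pi$ is exactly the relation among these four cross-ratios.

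**The selected triples.** Give each variable its own ordered group of four indices $t$, and each relation its own ordered group of five indices $s$. For each of the four arguments of each relation, use a new index $r$, a *link*. Select the four triples with this $r$ that match the corresponding quadruple of the relation, in order, with the group of the variable in that argument.

For every $j\in\{0,1\}^n$, use another new index $r$, a *filler*, and select only $(r,j,j)$ for it. The remaining indices $r$ are *idle* and occur in no selected triple. This gives property 2.

Let $\mathcal R$ consist of the realizations in which the points of every group increase. The cross-ratios of the groups of the variables solve all the relations, and so define $\pi:\mathcal R\to V$. Property 3 follows from the invariance of cross-ratios.

**The isomorphism.** Along with $\pi$, record the first three points of each group, the points in no group, the free entries of idle matrices, and the off-diagonal entries of fillers. The other points of each group are recovered from cross-ratios. A link is recovered from three of its incidences, and the fourth then holds because the cross-ratios agree. The last entry of a filler is recovered from its one incidence, which is a linear equation.

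These formulas are rational, and their denominators do not vanish on data that come from $\mathcal R$. Conversely, wherever they are defined on $V\times\mathbb R^d$, they produce a member of $\mathcal R$ with the given data exactly when the requirements of positivity, order, invertibility and non-incidence hold. These requirements are open, so the image of $\mathcal R$ is open.

**Surjectivity.** Fix a solution $(x_1,\dots,x_p)$. Provisionally place the group of each relation as in Expression (4), and the group of variable $i$ at $\tau,\tau+1,\tau+1+x_i,\infty$. For large $\tau$, each link $r$ is realized by a map $z\mapsto\lambda z+\mu$ with $\lambda,\mu>0$, that is, by $\Gamma_r=\left(\begin{smallmatrix}1&\mu\\0&\lambda\end{smallmatrix}\right)$.

Now move the group of variable $i$ by $Q_i=\left(\begin{smallmatrix}1&3i\\1&3i+1\end{smallmatrix}\right)$, and the group of relation $j$ by a positive matrix $P_j$ near the identity. All groups become positive, finite and increasing. A link from relation $j$ to variable $i$ becomes $P_j^{-1}\Gamma_rQ_i$. Since $\Gamma_rQ_i$ is positive with range in $[3i,3i+1]$, we can take $P_j$ so close to the identity that this link is positive with range in $(3i-1,3i+2)$.

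By slightly scaling the second columns of the $P_j$, we can also make all points $\alpha_s$ in groups distinct. Give the other $\alpha_s$ new distinct positive values, and the other $\beta_t$ distinct values in $(0,1)$. The range of a link contains only the four points $\beta_t$ of its variable, so injectivity excludes unwanted incidences.

For filler $j$, take an invertible positive matrix that sends $\alpha_j$ to $\beta_j$ and whose range is too short to contain another $\beta_t$. For an idle index, take one whose range contains no $\beta_t$. Normalizing all matrices gives a member of $\mathcal R$ over the chosen solution. ∎

## 6. Products of Matrices

Fix $V$, $\mathcal I$ and $\mathcal R$ as in Lemma 2. Let $W$ be the union of disjoint sets $R,S,T,U$ with $n+1$, $n$, $n$ and $4$ propositions, and write $w=(r,s,t,u)$. The graphs $\mathcal G_n$ and $\mathcal H_n$ are those of the ring
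$$S,\quad R,\quad T,\quad\{A\},\quad\{B\},\quad W.$$
They have $3n+25$ nodes and do not depend on $V$. We name the transfer matrices so that
$$Z(a,b,w)=\operatorname{tr}(L_sN_rM_tF_aJ_bE_w),\tag{5}$$
and we call any collection of positive matrices with these indices a *tuple*.

The matrix $E_w$ will be the switch. At a selected triple, it varies so much with $u$ that $\kappa$ can be constant only if an incidence holds. At the other triples, it will make $\kappa=1$ without any incidence.

Let $\alpha_s$ be the slope of the first row of $L_s$, and put
$$f(z)=\det\begin{pmatrix}(1,z)F_0\\(1,z)F_1\end{pmatrix},\qquad g(z)=\det\left(J_0\binom1z,\;J_1\binom1z\right).$$
We impose four conditions.

- **(O1)** The matrices $N_r$, $M_t$ and $J_0$ are invertible, and $J_0,J_1$ have disjoint ranges.
- **(O2)** In each of $f$ and $g$, the constant and quadratic coefficients have a negative product. Thus $f$ has exactly one positive root $\gamma$, and $g$ has exactly one positive root $\eta$.
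- **(O3)** For each selected triple, no nonzero quadratic form in four entries vanishes at all sixteen matrices $E_{rstu}$.
- **(O4)** For each other triple, $f(M_t(N_r(\alpha_s)))\ne0$.

These conditions are open; note that (O3) says that a certain $16\times10$ array has rank $10$. They are also invariant under rescaling, which multiplies slopes by positive constants and changes the $E_w$ by scalars and one linear automorphism.

**Lemma 3.** *Assume (O1)–(O4), and suppose that $\kappa(r,s,t,u)$ does not depend on $u$ at any selected triple. Then every $L_s$ has rank one, and at each selected triple we have $\kappa=1$ and $M_t(N_r(\alpha_s))=\gamma$. The numbers $\alpha_s$ and $\beta_t=M_t^{-1}(\gamma)$, with the normalized $N_r$, form a realization that is a regular function of the matrices.*

*Proof.* Fix a selected triple and let $\Lambda=L_sN_rM_t$. Consider the nonzero linear forms $z_{ab}(E)=\operatorname{tr}(\Lambda F_aJ_bE)$. The quadratic form $z_{00}z_{11}-\kappa z_{01}z_{10}$ vanishes at all $E_{rstu}$, so it is zero by (O3). By unique factorization of polynomials, $z_{00}$ is proportional to $z_{01}$ or to $z_{10}$.

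In the first case $\Lambda F_0J_0$ is proportional to $\Lambda F_0J_1$. This is impossible, as the slopes of their first rows lie in the disjoint ranges of $J_0$ and $J_1$. So the second case holds, and cancelling $J_0$ gives $\Lambda F_0=\lambda\Lambda F_1$ for a scalar $\lambda$.

Hence $\kappa=1$, and the slope of each row of $\Lambda$ is a positive root of $f$. Both slopes are therefore $\gamma$. This gives $M_t(N_r(\alpha_s))=\gamma$, and $L_s$ has rank one because $N_rM_t$ is invertible.

Every $s$ and every $t$ occurs in a selected triple. So every $L_s$ has rank one, and every $\beta_t$ equals $N_r(\alpha_s)$ for a fixed selected triple, which makes it a positive regular function. Condition (O4) excludes all other incidences. ∎

Note that the lemma does not involve $E_w$ at unselected triples. Let $\mathcal S$ be the set of tuples of normalized matrices that satisfy (O1)–(O4), have constant $\kappa$, and have their realization in $\mathcal R$. Then $\mathcal S$ is open both among normalized tuples with constant $\kappa$ and among those with $\kappa=1$.

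**Lemma 4.** *The set $\mathcal S$ is isomorphic to an open subset of some $\mathcal R\times\mathbb R^e$ that projects onto $\mathcal R$. The first component of the isomorphism is the realization from Lemma 3.*

*Proof.* Suppose $L_s$ has rank one, say $L_s=(1,\sigma_s)^{\mathsf T}(1,\alpha_s)$. Put
$$v=(1,\alpha_s)N_rM_t,\qquad y=E_w(1,\sigma_s)^{\mathsf T},$$
and let $\eta_w$ be the slope of $y$. Expression (5) becomes $Z(a,b,w)=(vF_a)(J_by)$. Its determinant, as a matrix indexed by $a$ and $b$, is
$$v_0^2\,y_0^2\;f\big(M_t(N_r(\alpha_s))\big)\;g(\eta_w).$$
This vanishes iff $\kappa(w)=1$. Together with Lemma 3, it shows that under (O1)–(O4), $\kappa$ is constant iff

1. every $L_s$ has rank one;
2. $M_t(N_r(\alpha_s))=\gamma$ at all selected triples;
3. $\eta_w=\eta$ whenever the triple in $w$ is not selected.

In particular, $\gamma$ and $\eta$ are regular functions on $\mathcal S$. Record the realization, $\gamma$, $\eta$, and all remaining free entries of the tuple, except the bottom-right entries of $L_s$, $M_t$, $F_1$, $J_1$, and of $E_w$ at unselected triples. The omitted entries are recovered, respectively, from
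$$\det L_s=0,\qquad M_t(\beta_t)=\gamma,\qquad f(\gamma)=0,\qquad g(\eta)=0,\qquad\eta_w=\eta .$$
After clearing denominators, each equation is linear in its omitted entry and involves no other omitted entry. The coefficient is nonzero whenever the recorded numbers are positive.

Conversely, take a member of $\mathcal R$ and positive values for the other recorded numbers. If the recovered tuple is positive and satisfies (O1)–(O4), then it satisfies conditions 1–3, and so it is a member of $\mathcal S$ with the given data. Thus we have an isomorphism onto an open subset of $\mathcal R\times\mathbb R^e$.

It remains to lift an arbitrary realization. Take
$$L_s=\begin{pmatrix}1&\alpha_s\\1&\alpha_s\end{pmatrix},\qquad M_t=\begin{pmatrix}1&\mu_t\\1&2\mu_t\end{pmatrix}\ \text{ with }\ \mu_t=\frac{1+\beta_t}{1+2\beta_t},$$
$$F_0=\begin{pmatrix}1&2\\2&1\end{pmatrix},\qquad J_0=\begin{pmatrix}1&4\\2&3\end{pmatrix},\qquad F_1=J_1=\begin{pmatrix}1&1\\1&1\end{pmatrix}.\tag{6}$$
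Then $f(z)=g(z)=z^2-1$, so $\gamma=\eta=1=M_t(\beta_t)$. The ranges of $J_0$ and $J_1$ are $[3/2,4]$ and $\{1\}$.

At unselected triples, put $E_w=F_1$. At selected triples, put $E_{rstu}=E_u^\circ$, where the $E_u^\circ$ are sixteen positive normalized matrices that satisfy (O3). These exist because the quadratic forms have dimension ten, and only the zero form vanishes on all positive normalized matrices. Conditions (O1)–(O4) and 1–3 now hold. ∎

*Proof of Theorem 1.* Consider kernels whose normal forms have invertible $C_i,C_i'$. Such a kernel is determined by its normalized transfer matrices and the $18$ free entries of the $C_i,C_i'$, since $\Phi_i$ is the normalization of $\Psi_i(C_iC_i')^{-1}$. The only restrictions on these data are positivity and invertibility, which are open.

Among these kernels, those whose tuple lies in $\mathcal S$ form an open subset of both $\mathcal K$ and $\mathcal K_1$. This subset is isomorphic to an open subset of $\mathcal S\times\mathbb R^{18}$, and hence, by Lemmas 2 and 4, to an open subset of some $V\times\mathbb R^d$.

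By Section 4, every tuple in $\mathcal S$ comes from such a kernel up to rescaling. Rescaling preserves $\kappa$ and (O1)–(O4), and by property 3 of Lemma 2 it preserves $\mathcal R$ and $\pi$. So the projection to $V$ is onto. Thus $\mathcal K$ and $\mathcal K_1$ encode $V$, and Lemma 1 finishes the proof. ∎

## 7. Sparse Structures

To bound the degree, we replace each large table by a product of matrices that depend on few controls.

*Proof of Theorem 2.* **The ring.** Take $\mathcal I$ and $\mathcal R$ from Lemma 2. This time, use one control for each value of $r$, of $s$ and of $t$, so that a triple is represented by three unit vectors. Choose a set of clauses, with auxiliary controls, whose satisfying assignments project exactly onto the representations of selected triples. We may assume that each clause has at most three variables and that each variable is in at most three clauses. This is achieved by the standard devices of naming subformulas and tying copies of a variable together by a cycle of implications. Add a set $U$ of four more controls.

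The ring lists, in order:

- the singletons of the controls for $s$, then those for $r$, then those for $t$;
- $\{A\}$ and $\{B\}$;
- the set of variables of each clause, and finally $U$.

Each set has at most four members, and each control is in at most four sets. So the graph $\mathcal H$ of this ring has degree at most $8$.

**The graph for the GMC(C).** In the graph $\mathcal G$ of the ring, remove the edges from controls to $A$ and $B$. Add an undirected path with one new node for each member of $W\cup\{B\}$, having that member as its only parent. Let $Y$ be the set of new nodes, and add a directed edge from one end of the path to $X_1''$. The resulting graph $\mathcal G'$ has degree at most $8$, and deleting an edge of the cycle leaves a chain graph. We need two facts about it.

First, if $\mathbb P\in\mathrm{Glob}(\mathcal G')$, then $\mathbb P(x\mid a,b,w,Y=0)$ belongs to $\mathcal K_1$. Indeed, once $Y$ is removed from the moral graph, the nodes of the cycle have the same neighbors as before, and $A$ is adjacent to no input. So $\mathbb P(x,a,b,w,Y=0)=h(b,w)ZK$ for a kernel $K$. Also, $A$ is isolated in the moral graph of the ancestral set $\{A,B\}\cup W\cup Y$, so $A\perp(B,W,Y)$. Therefore
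$$Z(a,b,w)=z(a)\,z'(b,w)\tag{7}$$
for some $z,z'$, and $\kappa=1$.

Second, every kernel that satisfies Expression (7) arises in this way. Multiply it by the uniform distribution on $\{A,B\}\cup W\cup Y$. Ancestral sets that avoid the cycle have uniform marginals. The only other ancestral set contains all nodes. In its moral graph $W\cup\{B\}$ is complete, because $Y$ is a chain component. Hence $(\ast)$ holds.

**The map to $V$.** By this argument and Lemma 1, each distribution in $\mathrm{Glob}(\mathcal G')$ or $\mathrm{Loc}(\mathcal H)$ determines a kernel in $\mathcal K$ by a regular map. Take its normal form. Define $L_s$ as the product of the transfer matrices of the controls for $s$, evaluated at the unit vector for $s$. Define $N_r$ and $M_t$ likewise, and let $F_a,J_b$ be the transfer matrices at $\{A\},\{B\}$. For each selected triple, fix a satisfying assignment that extends it, and let $E_{rstu}$ be the product of the remaining transfer matrices.

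Expression (5) holds at these assignments. On the open set where (O1)–(O4) hold, Lemma 3 gives a realization by a regular map. Restrict further to the open set where this realization lies in $\mathcal R$, and compose with $\pi$.

**Surjectivity.** Fix a member of $\mathcal R$ and the matrices chosen for it in the proof of Lemma 4. Number the $L_s$ as $L_1,\dots,L_k$. Give the $j$th control for $s$ the transfer matrix $D$ at value $0$, and $D^{1-j}L_jD^{j-k}$ at value $1$. Here $D$ is positive and so close to the identity that all these matrices are positive. The product at the $j$th unit vector is $L_j$. Treat the $N_r$ and $M_t$ in the same way, and use $F_a,J_b$ from Expression (6). Give each clause the transfer matrix $F_0$ when it is satisfied and $F_1$ when it is violated. Give $U$ the transfer matrices $E_u^\circ$.

Write $Z(a,b,w)=\operatorname{tr}(\Lambda F_aJ_bE)$, where $\Lambda$ and $E$ depend on $w$.

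- If $w$ satisfies all clauses, it represents a selected triple. Both rows of $\Lambda$ then have slope $1$, so $\Lambda F_1=\frac23\Lambda F_0$.
- If $w$ violates a clause, both columns of $E$ have slope $1$, and so do those of $J_bE$. Then $F_1J_bE=\frac23F_0J_bE$.

Thus $Z(1,b,w)=\frac23Z(0,b,w)$ for all $b$ and $w$. A kernel with these transfer matrices satisfies Expression (7), so it comes from a member of $\mathrm{Glob}(\mathcal G')$ and, by Lemma 1, from a member of $\mathrm{Loc}(\mathcal H)$.

At a selected triple, $E_{rstu}$ is a fixed power of the invertible matrix $F_0$ times $E_u^\circ$, so (O3) holds. The other conditions hold as in Lemma 4, and the realization is the one we started from. Passing to the normal form only rescales these matrices, so every point of $V$ is attained. ∎

## 8. Consequences for Factorization and Specification

**Corollary 1.** *There are graphs $\mathcal G,\mathcal H$ of degree at most $8$, each one edge away from a chain graph, such that neither $\mathrm{Glob}(\mathcal G)$ nor $\mathrm{Loc}(\mathcal H)$ is a countable union of rational families. Moreover, no finite union of rational families contained in either set is dense in it.*

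*Proof.* Apply Theorem 2 to the curve $V$ given by $x^3+y^3=1$. Let $\pi:O\to V$ be the resulting map on an open subset $O$ of either set. Suppose $\xi$ parametrizes a rational family that is contained in that set and meets $O$. Then $\xi^{-1}(O)$ is open and nonempty, so $\pi\circ\xi$ is a pair of rational functions that satisfies $x^3+y^3=1$ identically.

This curve has genus one, so it has no nonconstant solution in rational functions of one variable. Restricting to lines shows that $\pi\circ\xi$ is constant. Each family therefore meets at most one fiber of $\pi$. There are uncountably many nonempty fibers, and the complement in $O$ of finitely many of them is open and nonempty. ∎

One might allow roots, exponentials or other analytic functions in the factors. The number of formulas needed is then still at least doubly exponential in the number of propositions.

**Corollary 2.** *There is $\varepsilon>0$ such that, for all large $n$, neither $\mathrm{Glob}(\mathcal G_n)$ nor $\mathrm{Loc}(\mathcal H_n)$ is a union of fewer than $2^{\varepsilon2^n}$ analytic families.*

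*Proof.* The set $V=\{1,2\}^m$ has size $O(m)$, so Theorem 1 gives a regular surjection $\pi:O\to V$ with $m\ge\varepsilon2^n$. Write $\pi_i=p_i/q_i$. Suppose $\xi$ parametrizes an analytic family that is contained in the set and meets the fiber over $v$. As $V$ is discrete, the functions $(p_i-v_iq_i)\circ\xi$ vanish on a nonempty open set, and hence on the whole connected domain. So the family meets no other fiber. There are $2^m$ fibers. ∎

Finally, consider LCNs with actual assessments. Suppose the structure is a chain graph and some positive model satisfies all inequalities strictly. Then there is a model with rational probabilities, obtained by rounding the tables. With directed cycles, slack in every assessment no longer guarantees this.

**Corollary 3.** *There is $\varepsilon>0$ such that, for all large $n$ and each of the three semantics, some LCN with $3n+25$ propositions and rational bounds has the following properties. A positive model satisfies all its inequalities strictly. Yet the probabilities of every model generate a field that contains an algebraic number of degree at least $2^{\varepsilon2^n}$.*

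*Proof.* Let $V$ be given by $x_0=2$ and $x_i^2=x_{i-1}$ for $1\le i\le m$. It is nonempty and has size $O(m)$, and $x_m$ has degree $2^m$ by Eisenstein's criterion. Take $\pi:O\to V$ from Theorem 1, with $m\ge\varepsilon2^n$.

Choose a closed box with rational corners that has a member of $O$ in its interior. Make it so small that all its points are positive and all Markov distributions in it belong to $O$. Start from the vacuous constraints that produce $\mathcal G_n$ or $\mathcal H_n$. For each of the $2^{3n+25}$ configurations, add the bounds of the box as an unconditional constraint in $\mathcal T_D$. These constraints change neither the structure nor the Markov condition. Every model lies in $O$, where $x_m$ is a rational function of the probabilities with rational coefficients. ∎

## 9. Conclusion

We have shown that the factorization of LCNs with chain graph structures does not extend to all structures with one additional edge, under any of the three semantics in [3]. Each positive distribution that obeys the GMC(C) is still a product over the moral graph. However, its factors are tied together by equations that can locally be as complicated as any polynomial system with rational coefficients. So the question about super-nodes has a negative answer if the decomposition is to be exact and its factors freely specifiable.

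Some questions remain. At bounded degree we obtained a regular map onto $V$, but not the local product structure of Theorem 1. Our sparse graph for the GMC(C) also uses undirected edges, and we do not know whether directed graphs of bounded degree suffice. Finally, it would be useful to find the smallest structure whose positive Markov distributions are not a finite union of rational families.
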